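# Uniformly efficient proper scoring rules and the logarithmic score

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper scoring rule can replace the log-likelihood in Bayes' formula. The Godambe information then replaces the Fisher information, both in the calibrated posterior and in the reference prior. The resulting loss of efficiency has been studied for particular rules. We ask which rules keep it bounded in all models at once.

We consider proper scoring rules that are smooth along finite mixtures, on a convex class of distributions with infinite Shannon capacity, such as the finite normal mixtures. Suppose that the rule has efficiency at least $e>0$ for the mixing proportion of every two-component mixture in the class. We prove that a constant multiple of its divergence then lies within the factor $(1+\sqrt{1-e})/(1-\sqrt{1-e})$ of the Kullback–Leibler divergence, for all pairs of distributions in the class. This factor is best possible. If the class is also closed under bounded reweighting, a positive efficiency guarantee is equivalent to comparability of the two divergences. It is also equivalent to uniform comparability of the Godambe and Jeffreys priors in one-parameter models, and to an exponential inequality that yields finite-sample posterior bounds. One consequence is that a rule with uniformly bounded contamination bias in the normal location model has arbitrarily small efficiency for some normal mixtures. On $\{0,1\}^m$, we show that a guarantee of inverse polynomial size makes it NP-hard to compare the scores of two Ising models.

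## 1 Introduction

A likelihood that is intractable, or too sensitive to outliers, is often replaced in Bayes' formula by the exponential of a negative loss (Bissiri *et al.*, 2016). Proper scoring rules are natural losses for this purpose, because one rule provides an unbiased estimating equation in every model (Dawid *et al.*, 2016). Giummolè *et al.* (2019) showed that the calibrated scoring rule posterior, or SR-posterior, is asymptotically normal with precision $nG$, where $G$ is the Godambe information. They also derived the reference prior $\pi_G\propto|G|^{1/2}$; see Nakagawa and Hashimoto (2021) for related priors. The ratio of $G$ to the Fisher information $I$ therefore measures both the extra width of the SR-posterior and the departure of $\pi_G$ from the Jeffreys prior $\pi_J$.

The inequality $G\le I$ is classical (Godambe, 1960; see Labouriau, 2026, for a geometric account). The size of the gap has been examined one rule at a time: see Basu *et al.* (1998) for the Tsallis score, Varin *et al.* (2011) for composite likelihoods, and Koehler *et al.* (2023) for the score of Hyvärinen (2005). Each of these rules can be very inefficient. This leaves open whether a better rule could be robust, or cheap to evaluate, and still retain a fixed fraction of the Fisher information in every model.

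The known characterizations of the logarithmic score do not answer this question. They rest on exact properties, such as locality (Bernardo, 1979b), data processing (Jiao *et al.*, 2014), or the interpretation of the update as a conditional belief (McAlinn and Takanashi, 2026). Bounds on the curvature of a loss relative to the logarithmic loss are studied by van Erven *et al.* (2012), Vovk (2015), and Painsky and Wornell (2020). Efficiency gives no direct bound of that kind, since it is unchanged when the curvature is rescaled. It bounds only the condition number of the curvature at each distribution, and appears to leave the scale free to vary. In Euclidean geometry the scale does vary: the Hessian of $|y|^4$ has condition number 3 at every $y\neq0$, in every dimension greater than one (see Kovalev and Maldonado, 2005).

This paper has two purposes. The first is to prove that in the Fisher geometry the scale is not free. On a convex class of infinite Shannon capacity, a smooth proper scoring rule with a positive efficiency guarantee for two-component mixtures has a divergence comparable to the Kullback–Leibler divergence. We obtain the sharp constant.

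The second purpose is to derive the consequences for inference. For classes that are also closed under bounded reweighting, we characterize the rules whose one-parameter reference priors stay uniformly comparable to the Jeffreys prior. For these rules one learning rate gives finite-sample posterior bounds in every model in the class. We also show that the efficiency guarantee conflicts with the two usual reasons for leaving the likelihood. It excludes uniform robustness in the normal location model and, unless P = NP, polynomial-time comparison of the scores of Ising models.

Section 2 fixes the notation, and Section 3 states the main theorem. Posterior distributions and reference priors are treated in Section 4, robustness and complex models in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Scoring rules

Let $\mathcal P$ be a convex class of distributions on a space $\mathcal X$. Their densities with respect to a $\sigma$-finite measure are written in lower case. A scoring rule $S(x;Q)$ takes values in $(-\infty,\infty]$. We assume that $S(P;Q)=\int S(x;Q)\,dP$ exists in $(-\infty,\infty]$ and that $S(P;P)$ is finite. The rule is *proper* if its divergence
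$$D_S(P,Q)=S(P;Q)-S(P;P)$$
is nonnegative for all $P,Q\in\mathcal P$. In that case $\Phi(Q)=-S(Q;Q)$ is convex. For the logarithmic score $-\log q(x)$, the divergence is the Kullback–Leibler divergence $\mathrm{KL}(P,Q)$.

A *polytope* $\Pi$ is the convex hull of finitely many members of $\mathcal P$. Its relative interior $\Pi^\circ$ consists of the mixtures with all weights positive. A *direction* of $\Pi$ is a multiple of the difference of two of its members, and $\|v\|$ denotes the $L^1$ norm of a direction $v$. We call $S$ *regular* if the following conditions hold.

**(R1)** For every polytope $\Pi$ and $Q_0\in\Pi^\circ$, the map $Q\mapsto S(\cdot;Q)-S(\cdot;Q_0)$ is continuously differentiable from $\Pi^\circ$ to $L^2(Q_0)$.

**(R2)** Along every segment $Q_r=Q+r(P-Q)$ in $\mathcal P$, the functions $S(P;Q_r)$ and $\Phi(Q_r)$ are continuous in $r\in[0,1]$, the first with values in $(-\infty,\infty]$.

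These conditions involve finitely many distributions at a time and require no uniformity. The logarithmic, Tsallis and Hyvärinen scores satisfy them on the finite mixtures of $N(\theta,1)$ distributions. Throughout the paper, $S$ is regular and proper.

### 2.1 Efficiency of a scoring rule

For $Q\in\Pi^\circ$, let $s_{Q,v}$ be the derivative of $S(\cdot;Q)$ in the direction $v$. Propriety gives $\int s_{Q,v}\,dQ=0$. Hence $d\Phi_Q(v)=-\int S(x;Q)\,dv$, and $\Phi$ has the continuous Hessian
$$K_Q(v,w)=-\int s_{Q,v}\,dw .\tag{1}$$
For the model $Q+\theta v$ at $\theta=0$, the sensitivity, the variability and the Fisher information are
$$K_Q(v)=K_Q(v,v),\qquad J_Q(v)=\int s_{Q,v}^2\,dQ,\qquad I_Q(v)=\int\Big(\frac{dv}{dQ}\Big)^2dQ .$$
We will use the standard bounds $I_Q(v)\ge\|v\|^2$ and $I_{Q_r}(P-Q)\le1/\{r(1-r)\}$.

Since $P=Q_r+(1-r)(P-Q)$, the derivative of $S(P;Q_r)$ in $r$ is $-(1-r)K_{Q_r}(P-Q)$. Therefore
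$$D_S(P,Q)=\int_0^1(1-r)K_{Q_r}(P-Q)\,dr,\qquad \mathrm{KL}(P,Q)=\int_0^1(1-r)I_{Q_r}(P-Q)\,dr.\tag{2}$$

The Godambe information is $G=K^2/J$, so the asymptotic efficiency in a direction $v\ne0$ is
$$\mathrm{eff}(Q,v)=\frac{K_Q(v)^2}{J_Q(v)I_Q(v)}\in[0,1].$$
We set it to zero when $K_Q(v)=0$. It does not change when $v$ is rescaled.

The *guaranteed efficiency* $e(S)$ is the infimum of the efficiency at $\theta=1/2$ over all models
$$(1-\theta)P_0+\theta P_1,\qquad P_0\ne P_1\in\mathcal P.\tag{3}$$
Every interior point of a segment is the midpoint of a shorter segment, so $\mathrm{eff}(Q,v)\geq e(S)$ for all $Q$ and $v$ as above.

We write $e_\delta(S)$ for the infimum restricted to $\|P_1-P_0\|\ge\delta$, taken to be 1 if there is no such pair. In these models the likelihood score is bounded by 2 and the Fisher information is at least $\delta^2$.

Finally, we recall the Kantorovich inequality. If $A$ is a self-adjoint operator with spectrum in $[a,b]$ and $a>0$, then
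$$\langle Au,u\rangle^2\ge\frac{4ab}{(a+b)^2}\,\langle Au,Au\rangle\,\langle u,u\rangle.\tag{4}$$
For $0<e\le1$, the solution $\kappa\ge1$ of $4\kappa/(1+\kappa)^2=e$ is
$$\kappa=\frac{1+\sqrt{1-e}}{1-\sqrt{1-e}}.\tag{5}$$

## 3 Scoring rules with a guaranteed efficiency

The *capacity* of $\mathcal P$ is the supremum of
$$\sum_j\omega_j\,\mathrm{KL}(N_j,\bar N),\qquad \bar N=\sum_j\omega_jN_j,\tag{6}$$
over finite families $N_j\in\mathcal P$ and positive weights $\omega_j$ with sum one. It is the largest expected information, in the sense of Bernardo (1979a), that one observation can provide.

By Fano's inequality, the capacity is infinite if $\mathcal P$ contains a location family on $\mathbb R$, or infinitely many point masses. It is also infinite for a gross-error neighbourhood whose contaminating distributions range over such a class.

**Theorem 3.1.** *Let $\mathcal P$ be a convex class of infinite capacity, and let $S$ be a regular proper scoring rule on $\mathcal P$ with $e(S)\ge e>0$. Define $\kappa$ by (5). Then there is a constant $c>0$ such that*
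$$\frac c\kappa\,I_Q(v)\le K_Q(v)\le c\kappa\,I_Q(v)\tag{7}$$
*for every polytope $\Pi$, every $Q\in\Pi^\circ$ and every direction $v$ of $\Pi$. Moreover,*
$$\frac c\kappa\,\mathrm{KL}(P,Q)\le D_S(P,Q)\le c\kappa\,\mathrm{KL}(P,Q)\qquad\text{for all }P,Q\in\mathcal P.\tag{8}$$

The hypothesis concerns only the asymptotic variance of an estimated mixing proportion, while the conclusion covers distributions that are arbitrarily far apart. For instance, a rule that is always 95% efficient has, after rescaling, a divergence within a factor 1.58 of the Kullback–Leibler divergence. If $\mathcal X$ is countably infinite and $\mathcal P$ contains the point masses $\delta_x$, then (8) bounds the score itself:
$$\frac c\kappa\log\frac1{Q(\{x\})}\le S(x;Q)-S(x;\delta_x)\le c\kappa\log\frac1{Q(\{x\})} .$$

The proof, in the Appendix, compares the curvature at two distributions by adding to both the same small but highly informative contamination. The Jensen gap of $\Phi$ over the contaminating family is of the order of the local curvature times the information (6). The difference between the two gaps stays bounded as this information grows, which forces the two curvatures to be comparable.

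The next two subsections show that the constant cannot be improved and that the capacity assumption cannot be dropped.

### 3.1 A rule that attains the bound

Let $\mathcal P$ consist of the finitely supported distributions on the integers, and let $B$ be the set of even integers. Choose a continuous function $\rho:[0,1]\to[1/\kappa,\kappa]$ that equals 1 near 0 and 1 and attains both extreme values. Let $f''(a)=\{\rho(a)-1\}/\{a(1-a)\}$ and
$$S(x;Q)=-\log q(x)-f(a)-f'(a)\{1_B(x)-a\},\qquad a=Q(B).$$

With $u=dv/dQ$, differentiation gives $-s_{Q,v}=u+\{\rho(a)-1\}u_B$, where $u_B$ is the projection of $u$ on $1_B-a$ in $L^2(Q)$. This operator has spectrum in $\{1,\rho(a)\}$. Thus $S$ is proper by (2), and $e(S)\ge e$ by (4). For $u=1_B-a$ we have $K_Q(v)/I_Q(v)=\rho(a)$, which takes both values $1/\kappa$ and $\kappa$. Hence no smaller factor is possible in (7) or (8).

### 3.2 Finite sample spaces

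Let $\mathcal P$ consist of the positive distributions on $M\geq2$ points, with $U$ the uniform one. For $\alpha,\zeta>0$, put
$$\Phi(Q)=\{\zeta+\mathrm{KL}(Q,U)\}^{1+\alpha},\qquad S(x;Q)=-\Phi(Q)-d\Phi_Q(\delta_x-Q).$$
Then, with $u=dv/dQ$,
$$K_Q(v)=(1+\alpha)\{\zeta+\mathrm{KL}(Q,U)\}^\alpha\left[I_Q(v)+\frac{\alpha\,\mathrm{Cov}_Q(u,\log q)^2}{\zeta+\mathrm{KL}(Q,U)}\right].$$

The inequality $r\log^2r\le(2+\log M)(r\log r-r+1)$, valid for $0<r\le M$, gives $\mathrm{Var}_Q(\log q)\le(2+\log M)\mathrm{KL}(Q,U)$. The condition number of $K_Q$ relative to $I_Q$ is therefore at most $1+\alpha(2+\log M)$. For small $\alpha$, (4) shows that $e(S)$ is close to one, uniformly in $\zeta$.

However, the ratio of the curvature at a fixed $Q\neq U$ to that at $U$ tends to infinity as $\zeta\to0$. So for $e<1$ there is no bound of the form (8) with a factor depending only on $e$ and $M$. Section 5.2 gives results that do hold on finite spaces.

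## 4 Posterior distributions and reference priors

Call $\mathcal P$ *saturated* if it contains every distribution that has a bounded density with respect to one of its members. Examples are the bounded densities on $[0,1]$ and the finitely supported distributions on the integers.

By a *one-parameter model* we mean an injective $C^1$ curve with nonzero velocity in the relative interior of a polytope. In such a model, $\pi_G/\pi_J$ is proportional to the square root of the efficiency. We write $D_{1/2}(Q,Q')=-2\log\int\sqrt{qq'}$ for the Rényi divergence of order $1/2$.

**Theorem 4.1.** *Let $S$ be a regular proper scoring rule on a saturated convex class of infinite capacity. The following statements are equivalent.*

*(a) $e(S)>0$.*

*(b) There is $\Lambda<\infty$ such that, in every one-parameter model, $\pi_G$ is positive and $\sup(\pi_G/\pi_J)\le\Lambda\inf(\pi_G/\pi_J)$.*

*(c) There are $0<a\le b<\infty$ such that $a\,\mathrm{KL}\le D_S\le b\,\mathrm{KL}$.*

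*(d) There are $\eta,\beta>0$ such that, for all $Q,Q'\in\mathcal P$,*
$$E_Q\exp\big[\eta\{S(X;Q)-S(X;Q')\}\big]\le\exp\{-\beta D_{1/2}(Q,Q')\}.\tag{9}$$

*The smallest $\Lambda$ in (b) is $e(S)^{-1/2}$. With $c$ and $\kappa$ as in Theorem 3.1, (9) holds for $\beta=1/(1+\kappa^2)$ and $\eta=\beta\kappa/c$.*

In particular, $\pi_G$ is the Jeffreys prior in every one-parameter model if and only if $D_S$ is a positive multiple of the Kullback–Leibler divergence.

The proof also gives $(c/\kappa)K\le J\le c\kappa K$. In a smooth model of any dimension inside a polytope, the matrix $G=KJ^{-1}K$ therefore lies within a factor $\kappa$ of $K/c$. The fixed rescaling $S/c$ thus reproduces, up to this factor, the model-dependent curvature adjustment of Giummolè *et al.* (2019).

Inequality (9) turns the asymptotic assumption into a finite-sample statement. For a proper prior $\pi$ and $\eta$ as in Theorem 4.1, define
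$$\pi_\eta(d\theta\mid x)\propto\exp\Big\{-\eta\sum_{i=1}^nS(x_i;P_\theta)\Big\}\pi(d\theta).$$

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $e(S)\geq e>0$. Let $\{P_\theta\}\subset\mathcal P$ be any model, parametric or not, with jointly measurable densities and scores. If $X_1,\dots,X_n$ are independent with law $P\in\mathcal P$, then*
$$E\int D_{1/2}(P,P_\theta)\,\pi_\eta(d\theta\mid X)\le-\frac{1+\kappa^2}{n}\log\int \exp\{-n\,\mathrm{KL}(P,P_\theta)\}\,\pi(d\theta),$$
*whenever the right-hand side is finite.*

Up to the constant, this is the bound known for fractional likelihood posteriors (Zhang, 2006; Bhattacharya *et al.*, 2019). The learning rate $\eta$ depends only on the scoring rule.

## 5 Applications

### 5.1 Robust scoring rules for the normal location model

In the normal location model, the Tsallis score can be tuned to be both robust and 95% efficient. The next theorem shows that robustness in this one model always has an unbounded cost in other models, even among normal mixtures.

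**Theorem 5.1.** *Let $\mathcal P$ be the class of finite mixtures of the distributions $P_\theta=N(\theta,1)$, $\theta\in\mathbb R$, and let $S$ be a regular proper scoring rule on $\mathcal P$.*

*(i) Suppose that $e(S)>0$. For every $\varepsilon\in(0,1)$ and $b>0$, there are $\theta$ and $z$ such that*
$$\tau\mapsto S\big((1-\varepsilon)P_\theta+\varepsilon P_z;P_\tau\big)$$
*has no minimizer within distance $b$ of $\theta$. If, in addition, $s(x;\theta)=\partial_\theta S(x;P_\theta)$ and $K(\theta)=\partial^2_\tau S(P_\theta;P_\tau)|_{\tau=\theta}$ exist everywhere, then the influence function $-s(x;\theta)/K(\theta)$ is unbounded in $(x,\theta)$.*

*(ii) Suppose only that $e_\delta(S)>0$ for every $\delta>0$. Then, for some $c'>0$ and all large $L$,*
$$\sup_{0\le\theta\le L}D_S(P_\theta,P_0)\ge c'\log L .$$

*(iii) There is a regular proper rule with $e_\delta(S)\ge\delta^2/16$ for all $\delta\in(0,2]$, whose influence function in the location model is bounded, and for which $D_S(P_\theta,P_0)\le2\log(1+|\theta|)+O(1)$.*

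A rule with bounded influence thus has $e(S)=0$. A rule whose divergence is bounded on the location model, such as the Tsallis score, fails more severely. Its efficiency is arbitrarily small even among the models (3) whose components are a fixed distance apart. By (iii), bounded influence alone does not cause this second failure, and the logarithmic order in (ii) is exact.

### 5.2 Tractable scoring rules for the Ising model

On a finite space, efficiency still forces the score of an outcome to be governed by the probability of that outcome. The margin in part (i) below does not depend on the size of the space.

**Theorem 5.2.** *Let $\mathcal P$ be the class of positive distributions on a finite set with at least three points. Let $S$ be regular and proper, with $e(S)\ge e>0$, and let $x$ be any point.*

*(i) We have $S(x;Q)<S(x;Q')$ whenever*
$$\operatorname{artanh}\sqrt{q(x)}-\operatorname{artanh}\sqrt{q'(x)}>\frac\pi2\sqrt{\frac{1-e}{e}} .$$

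*(ii) For some $c'>0$ and all small $t$, $\ \sup\{S(x;Q):q(x)=t\}\ge c'\log(1/t)$.*

By (ii), no bounded rule has a positive guarantee, even on three points. By (i), a rule with such a guarantee carries information about normalizing constants. An *Ising model* is a distribution on $\{0,1\}^m$ proportional to the exponential of a polynomial of degree at most two.

**Corollary 5.3.** *For each $m\geq2$, let $S_m$ be a regular proper scoring rule on the positive distributions on $\{0,1\}^m$. Suppose that $e(S_m)\ge m^{-k}$ for a fixed positive integer $k$. Then it is NP-hard to decide, given $x$ and two Ising models $Q$ and $Q'$ with polynomially bounded integer coefficients, whether $S_m(x;Q')<S_m(x;Q)$.*

Bresler *et al.* (2014) and Montanari (2015) proved that it is hard to recover the parameters of such models from their mean sufficient statistics. Corollary 5.3 concerns a different task, and applies to every regular rule with an inverse polynomial guarantee.

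## 6 Conclusions

On convex classes of infinite capacity, a regular proper scoring rule retains a fixed fraction of the Fisher information in every model only if its divergence is comparable to the Kullback–Leibler divergence. On saturated classes the converse holds too. These rules then share, up to constants, the one-parameter reference priors and the finite-sample posterior bounds of the likelihood.

All the guarantees considered here are worst-case statements over a class of models. They do not prevent a robust or tractable rule from being highly efficient in a given model, but they show that this has to be checked for the model at hand.

We have not obtained a quantitative form of (8) for large finite capacity. The example of Section 3.2 suggests that, on $M$ points, the scale of the curvature may vary as a power of the resolution, with an exponent of order $1/\log M$.

## Appendix

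Write $\lambda_Q(v)=K_Q(v)/I_Q(v)$ for $v\ne0$.

### Two lemmas

The first lemma is the extremal case of (4), familiar from the efficiency of least squares (Bloomfield and Watson, 1975).

**Lemma A.1.** *Let $Q\in\Pi^\circ$, and suppose that $\mathrm{eff}(Q,v)\ge e>0$ for all nonzero directions $v$ of $\Pi$. Then $\lambda_Q(w)\le\kappa\lambda_Q(v)$ for any two such directions.*

*Proof.* Let $0<a\le b$ be the extreme eigenvalues of $K_Q$ relative to $I_Q$. If $a<b$, take corresponding $I_Q$-orthonormal eigenvectors $v_1,v_2$ and put $v=\sqrt b\,v_1+\sqrt a\,v_2$. Then $I_Q(v)=a+b$ and $K_Q(v)=2ab$. By (1) and Bessel's inequality,
$$J_Q(v)\ge K_Q(v,v_1)^2+K_Q(v,v_2)^2=ab(a+b).$$
Hence $e\le4ab/(a+b)^2$, that is, $b/a\le\kappa$. ∎

The second lemma supplies the uniformity that (R1) and (R2) lack. It uses monotonicity of a gradient along a cone of directions, an idea from the theory of $\delta$-monotone mappings (Kovalev, 2007).

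**Lemma A.2.** *Suppose that $e_\delta(S)>0$ for every $\delta>0$. Let $C\subset\Pi^\circ$ be compact and let $v\ne0$ be a direction of $\Pi$. As $t\downarrow0$,*
$$d\Phi_{(1-t)Q+tN}(v)\to d\Phi_Q(v),\qquad I_{(1-t)Q+tN}(v)\to I_Q(v),$$
*uniformly in $Q\in C$ and $N\in\mathcal P$.*

*Proof.* Choose $\tau>0$ such that $Q+yv\in\Pi^\circ$ for all $Q\in C$ and $|y|\le2\tau$. For $|y|\le\tau$ and $0<t\le1/2$, put
$$R=R(y,t)=(1-t)(Q+yv)+tN,\qquad g(y,t)=d\Phi_R(v).$$
The point $R$ lies in the relative interior of the polytope generated by $\Pi$ and $N$. Hence $g$ is $C^1$, with
$$\partial_yg=(1-t)K_R(v)\geq0,\qquad\partial_tg=K_R(v,w),\qquad w=N-Q-yv.$$

Both $R+\tau v/2$ and $R-\tau v/2$ belong to $\mathcal P$, so $\mathrm{eff}(R,v)\ge e'$, where $e'=e_{\tau\|v\|}(S)$. Also $I_R(v)\ge\|v\|^2$ and $I_R(w)\le2/t$. By (1) and the Cauchy–Schwarz inequality,
$$|\partial_tg|\le\sqrt{J_R(v)I_R(w)}\le \frac{A}{\sqrt t}\,\partial_yg,\qquad A=\frac{\sqrt{8/e'}}{\|v\|}.\tag{10}$$
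The constant $A$ does not depend on $Q$ or $N$.

Fix $t_1\le1/2$. By (10), the function $t\mapsto g\big(y+2A(\sqrt{t_1}-\sqrt t),t\big)$ is nonincreasing on $(0,t_1]$. With the opposite sign of the shift it is nondecreasing. Since $g$ is nondecreasing in $y$,
$$g(y-2A\sqrt{t_1},t)\le g(y,t_1)\le g(y+2A\sqrt{t_1},t),\qquad0<t\le t_1,\tag{11}$$
provided that the arguments stay in the domain.

By (R2), the convex functions $y\mapsto\Phi(R(y,t))$ converge pointwise on $(-2\tau,2\tau)$ to the differentiable function $\Phi(Q+yv)$ as $t\downarrow0$. Their derivatives therefore converge. Taking $y=0$ and $t\downarrow0$ in (11) gives, when $2A\sqrt{t_1}\le\tau$,
$$d\Phi_{Q-2A\sqrt{t_1}v}(v)\le d\Phi_{(1-t_1)Q+t_1N}(v)\le d\Phi_{Q+2A\sqrt{t_1}v}(v).$$
The outer terms do not involve $N$, and they tend to $d\Phi_Q(v)$ uniformly on $C$. This proves the first claim.

For the second, take $R=(1-t)Q+tN$ and a version of $u=dv/dQ$ with $|u|\le1/(2\tau)$ everywhere. Then
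$$\frac{I_Q(v)}{1-t}\ge I_R(v)\ge2\int u\,dv-\int u^2dR\ge I_Q(v)-\frac t{4\tau^2}.\qquad∎$$

### Proof of Theorem 3.1

Let $Q_1,Q_2\in\Pi^\circ$ for one polytope $\Pi$, and let $v_1,v_2$ be nonzero directions of $\Pi$. Put $\lambda_i=\lambda_{Q_i}(v_i)$. Steps 1 to 3 show that $\lambda_1\le\kappa^2\lambda_2$.

*Step 1: choice of the contamination level.* Fix $\rho>1$. For $a>0$, let $\mathrm{av}$ denote the average over $y\in[-a,a]$. Choose $a$ so small that, for $i=1,2$ and $|y|\le a$,
$$Q_i+yv_i\in\Pi^\circ,\qquad\rho^{-1}Q_i\le Q_i+yv_i\le\rho\,Q_i,\qquad\rho^{-1}<\frac{\mathrm{av}\,K_{Q_i+yv_i}(v_i)}{K_{Q_i}(v_i)}<\rho.$$
Let $C\subset\Pi^\circ$ be the convex hull of these two segments, and put $R_i(y,N)=(1-t)(Q_i+yv_i)+tN$. We have
$$\mathrm{av}\,K_{R_i(y,N)}(v_i)=\frac{d\Phi_{R_i(a,N)}(v_i)-d\Phi_{R_i(-a,N)}(v_i)}{2a(1-t)}.$$

Apply Lemma A.2 to $v_1$, to $v_2$ and to a basis of the directions of $\Pi$. It yields $t\in(0,1)$ and $B<\infty$ such that, for every $N\in\mathcal P$,
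$$\rho^{-1}\lambda_i\le\frac{\mathrm{av}\,K_{R_i(y,N)}(v_i)}{I_{R_i(0,N)}(v_i)}\le\rho\lambda_i\tag{12}$$
and
$$|\Phi((1-t)Q+tN)-\Phi((1-t)Q'+tN)|\le B\qquad\text{for all }Q,Q'\in C.\tag{13}$$
The bound (13) holds because the gradient in $Q$ is bounded on the compact convex set $C$, uniformly in $N$. From now on $t$ and $B$ are fixed.

*Step 2: curvature in the contaminating directions.* Take $N_j$, $\omega_j$ and $\bar N$ as in (6), and let $\mathcal I$ be the value of (6). Let $N$ lie in the relative interior of the convex hull of the $N_j$, and let $w$ be a direction of that hull. Then $R_i(y,N)$ lies in the relative interior of the polytope generated by $\Pi$ and the $N_j$, so Lemma A.1 compares $w$ with $v_i$ at this point.

The measures $R_i(y,N)$ and $R_i(0,N)$ are within a factor $\rho$ of each other, and hence so are their Fisher information forms. Together with Lemma A.1 and (12), this gives
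$$\frac{\lambda_i}{\kappa\rho^3}\,I_{R_i(0,N)}(w)\le\mathrm{av}\,K_{R_i(y,N)}(w)\le\kappa\rho^3\lambda_i\,I_{R_i(0,N)}(w).\tag{14}$$

*Step 3: comparison of Jensen gaps.* For $Q\in C$, define
$$F(Q)=\sum_j\omega_j\Phi((1-t)Q+tN_j)-\Phi((1-t)Q+t\bar N).\tag{15}$$
Put $N_{j,r}=\bar N+r(N_j-\bar N)$ and $w_j=t(N_j-\bar N)$. In Taylor's formula the linear terms cancel, because $\sum_j\omega_jw_j=0$. Using (R2) at $r=1$, we obtain
$$F(Q)=\sum_j\omega_j\int_0^1(1-r)K_{(1-t)Q+tN_{j,r}}(w_j)\,dr.$$

Let $F_0(Q)$ be the same expression with $I$ in place of $K$. By (2), it is the mutual information between an index drawn with weights $\omega_j$ and an observation from $(1-t)Q+tN_j$. If we also reveal which of the two mixture components produced the observation, the information becomes $t\mathcal I$, and it increases by at most $\log2$. Hence
$$t\mathcal I-\log2\le F_0(Q)\le t\mathcal I.$$

By (13), $F$ varies by at most $2B$ on $C$. Integrating (14) over $r$ and summing over $j$ therefore gives
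$$\frac{\lambda_1}{\kappa\rho^3}(t\mathcal I-\log2)\le\mathrm{av}\,F(Q_1+yv_1)\le\mathrm{av}\,F(Q_2+yv_2)+2B\le\kappa\rho^3\lambda_2\,t\mathcal I+2B.$$
The capacity is infinite, so we may let $\mathcal I\to\infty$. Letting then $\rho\downarrow1$ gives $\lambda_1\le\kappa^2\lambda_2$.

*Step 4: arbitrary pairs.* Now let each $Q_i$ be interior to its own segment in $\mathcal P$, with direction $v_i$. Let $\Pi$ be the convex hull of the four endpoints and let $N\in\Pi^\circ$. By Step 3, there is $b>0$ such that $bI\le K\le\kappa^2bI$ throughout $\Pi^\circ$.

For small $|y|$ and $0<t<1$, the points $(1-t)(Q_i+yv_i)+tN$ lie in $\Pi^\circ$. Integrate the last inequality, in the direction $v_i$, over $|y|\le a$. Let $t\downarrow0$, applying Lemma A.2 to the segment, and then let $a\downarrow0$. The result is $b\le\lambda_{Q_i}(v_i)\le\kappa^2b$ for $i=1,2$.

Thus $\sup\lambda\le\kappa^2\inf\lambda$, with the supremum and infimum taken over all pairs $(Q,v)$. Both are positive and finite, and $c=(\sup\lambda\cdot\inf\lambda)^{1/2}$ satisfies (7). Inequality (8) follows from (2). ∎

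### Proof of Theorem 4.1

Fix $Q\in\mathcal P$. By saturation, for every bounded $u$ with $E_Qu=0$, the measures $(1\pm\tau u)Q$ belong to $\mathcal P$ when $\tau$ is small. Hence $A_Qu=-s_{Q,uQ}$ defines a symmetric nonnegative operator on a dense subspace of the centred functions in $L^2(Q)$. Its quadratic form is $K_Q$, and $\langle A_Qu,A_Qu\rangle=J_Q(uQ)$. If $\lambda_Q$ is bounded, $A_Q$ extends to a bounded self-adjoint operator.

*(a) ⇔ (c).* Theorem 3.1 gives one implication. Conversely, (c) and (2), applied to short segments, give $aI_Q\le K_Q\le bI_Q$. The spectrum of $A_Q$ then lies in $[a,b]$. So $aK_Q\le J_Q\le bK_Q$, and (4) gives $e(S)\ge4ab/(a+b)^2$.

*(a) ⇔ (b).* All efficiencies lie in $[e(S),1]$, so (a) gives (b) with $\Lambda=e(S)^{-1/2}$.

Assume (b), so that all efficiencies are positive. For linearly independent directions $v,w$ at $Q$ and small $\tau>0$, consider the model
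$$\theta\mapsto Q+\tau\{v\sin\theta+w(1-\cos\theta)\},\qquad|\theta|<\pi.$$
Comparing $\theta=0$ with $\theta=\pi/2$ and letting $\tau\downarrow0$ gives $\mathrm{eff}(Q,v)\ge\Lambda^{-2}\mathrm{eff}(Q,w)$. This also holds trivially for parallel directions. The efficiencies at $Q$ are thus bounded away from zero, and $A_Q$ is bounded by Lemma A.1.

It follows that $J_Q(w)\le\|A_Q\|K_Q(w)$, where $\|A_Q\|=\sup_w\lambda_Q(w)$ is the operator norm. So $\mathrm{eff}(Q,w)\ge\lambda_Q(w)/\|A_Q\|$, whose supremum over $w$ is one. Hence $e(S)\ge\Lambda^{-2}$.

*(a) ⇒ (d).* This step is a change of measure, of the kind that relates mixability to the central condition (van Erven *et al.*, 2015). Let $h=\eta\{S(\cdot;Q)-S(\cdot;Q')\}$, and note that $h<\infty$ holds $Q$-almost surely. Put $Z_k=E_Q[\exp(h)1\{|h|\le k\}]$. If $Z_k>0$, the distribution $P$ with density $\exp(h)1\{|h|\le k\}/Z_k$ with respect to $Q$ belongs to $\mathcal P$.

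Since $\eta c\kappa=1-\beta$ and $\eta c/\kappa=\beta$, (8) gives
$$\log Z_k=\eta D_S(P,Q)-\eta D_S(P,Q')-\mathrm{KL}(P,Q)\le-\beta\{\mathrm{KL}(P,Q)+\mathrm{KL}(P,Q')\}.$$
By Jensen's inequality, the sum in braces is at least $D_{1/2}(Q,Q')$. Letting $k\to\infty$ proves (9).

*(d) ⇒ (a).* Take $Q'=Q+\tau v$ and let $\tau\to0$. Then $h/\tau\to-\eta s_{Q,v}$ in $L^2(Q)$, and
$$E_Qh=-\tfrac12\eta\tau^2K_Q(v)+o(\tau^2),\qquad D_{1/2}(Q,Q')=\tfrac14\tau^2I_Q(v)+o(\tau^2).$$
Jensen's inequality in (9) gives $\eta K_Q(v)\ge\beta I_Q(v)/2$. Also $E_Q\{\exp(h)-1-h\}\le-E_Qh$, and Fatou's lemma gives $\eta J_Q(v)\le K_Q(v)$. Hence $\mathrm{eff}(Q,v)\ge\beta/2$. ∎

### Proof of Corollary 4.2

Given (9), the argument is that of Zhang (2006). Put
$$H_\theta=\eta\sum_i\{S(X_i;P)-S(X_i;P_\theta)\},\qquad Z=\int\exp(H_\theta)\,d\pi,$$
and
$$W=\int\exp\{H_\theta+n\beta D_{1/2}(P,P_\theta)\}\,d\pi.$$
Parameters with $D_{1/2}(P,P_\theta)=\infty$ are omitted; by (9) they almost surely receive no posterior mass.

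By (9), $EZ\le EW\le1$. Jensen's inequality under the posterior gives
$$n\beta\int D_{1/2}(P,P_\theta)\,\pi_\eta(d\theta\mid X)\le\log W-\log Z.$$
Now $E\log W\le0$, and by convexity $E\log Z\ge\log\int\exp(EH_\theta)\,d\pi$. Finally, $EH_\theta=-n\eta D_S(P,P_\theta)\ge-n\,\mathrm{KL}(P,P_\theta)$, because $\eta c\kappa<1$. ∎

### Proof of Theorem 5.1

*(i)* Write $D(\theta,\tau)=D_S(P_\theta,P_\tau)$. By Theorem 3.1,
$$\frac c{2\kappa}(\theta-\tau)^2\le D(\theta,\tau)\le\frac{c\kappa}2(\theta-\tau)^2.\tag{16}$$
Suppose that the claim fails for some $\varepsilon$ and $b$, and let $z>b$ be an integer. For $j=0,\dots,z$, there is a minimizer $\tau_j$ of $(1-\varepsilon)D(j,\tau)+\varepsilon D(z,\tau)$ with $|\tau_j-j|\le b$. Necessarily $\tau_z=z$. Comparing $\tau_j$ with $\tau_{j+1}$ gives
$$\varepsilon D(z,\tau_j)\le\varepsilon D(z,\tau_{j+1})+\tfrac12c\kappa(b+1)^2.$$
Summing over $j<z$ and using (16) yields $\varepsilon(z-b)^2\le\kappa^2(b+1)^2z$, which is false for large $z$.

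By (16), $0<K(\theta)\le c\kappa$. A bounded influence function would therefore make $S(x;P_\theta)$ Lipschitz in $\theta$, uniformly in $x$. Then $D(z,0)=O(z)$, contradicting (16).

*(ii)* We first prove a substitute for Lemma A.1. Suppose that $R\pm v/2$ and $R\pm w/2$ belong to $\mathcal P$, and that $\|v\|,\|w\|\ge\delta$. Put $V=16/\{\delta^2e_{\delta/4}(S)\}$. We claim that
$$K_R(w)\ge K_R(v)/(32V).\tag{17}$$

Work in the polytope generated by these four points, and drop the subscript $R$. Let $\xi=1/(4\sqrt V)\le\delta/16$ and $z=(w+\xi v)/2$. Then $R\pm z/2\in\mathcal P$, and $\|z\|\ge\delta/4$ because $\|v\|\le2$. Hence $\sqrt{J}\le\sqrt V K$ in both directions $z$ and $w$.

Since $\sqrt J$ is a seminorm and $2K(z)\le K(w)+\xi^2K(v)$,
$$\xi\sqrt{J(v)}\le2\sqrt{J(z)}+\sqrt{J(w)}\le\sqrt V\{2K(w)+\xi^2K(v)\}.$$
Also $K(v)\le2\sqrt{J(v)}$, because $I(v)\le4$. Combining these inequalities gives (17).

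Now put $v=P_1-P_0$ and $Q_y=P_0+yv$. By Lemma A.2, we can fix $t\in(0,1/2]$ and $k>0$ such that
$$\int_{1/4}^{3/4}K_{(1-t)Q_y+tN}(v)\,dy\ge k\qquad\text{for every }N\in\mathcal P.\tag{18}$$

Place $N_j=P_{3j}$, $j=1,\dots,2^m$, at the leaves of a balanced binary tree, and assign to each node the average of the leaves below it. The intervals $(3j-3/2,3j+3/2)$ are disjoint and have $N_j$-probability above $3/4$. So the two children $N',N''$ of any node satisfy $\|N''-N'\|\ge1$.

Put $w=t(N''-N')$ and $R(y,r)=(1-t)Q_y+tN'+rw$. The Jensen gap at this node is
$$\tfrac12\Phi(R(y,0))+\tfrac12\Phi(R(y,1))-\Phi(R(y,\tfrac12))=\tfrac12\int_0^1\min(r,1-r)K_{R(y,r)}(w)\,dr.$$
For $y,r\in[1/4,3/4]$, inequality (17) applies to $v/4$ and $w/2$, with $\delta=\min(\|v\|/4,t/2)$. By (18), the integral of the gap over $y\in[1/4,3/4]$ is then at least a constant $k'>0$ that does not depend on the node or on $m$.

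Define $F$ by (15) with equal weights. It is the sum, over the $m$ levels, of the average gap at each level. Hence $F(Q_y)\ge k'm$ for some $y$.

On the other hand, let $D^*=\sup_{0\le\theta\le3\cdot2^m}D_S(P_\theta,P_0)$, which we may assume finite. On mixtures of these $P_\theta$, the convex function $D_S(\cdot,P_0)$ takes values in $[0,D^*]$ and differs from $\Phi$ by an affine function. Therefore $D^*\ge F(Q_y)\ge k'm$, which proves (ii).

*(iii)* We apply the logarithmic score after adding noise, as in the spread divergence of Zhang *et al.* (2020). Let $T$ be the Markov kernel that leaves $x$ unchanged with probability $3/4$ and otherwise adds a standard Cauchy variable. Write $\tilde Q$ and $\tilde v$ for the images of $Q$ and $v$ under $T$, and put
$$S(x;Q)=-\int\log\tilde q(y)\,T(x,dy).$$

On every polytope, $\tilde q(y)$ lies between two fixed positive multiples of $(1+|y|)^{-2}$. So $S$ is regular, and $D_S(P,Q)=\mathrm{KL}(\tilde P,\tilde Q)\ge0$. Differentiation gives $K_Q(v)=I_{\tilde Q}(\tilde v)$, and Jensen's inequality gives $J_Q(v)\le I_{\tilde Q}(\tilde v)$. Since $\|\tilde v\|\ge\|v\|/2$, the Godambe information in (3) is at least $\|P_1-P_0\|^2/4$. The Fisher information at $\theta=1/2$ is at most 4, so $e_\delta(S)\ge\delta^2/16$.

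In the location model, $\tilde p_\theta(y)=\tilde p_0(y-\theta)$ and $\tilde p_0'/\tilde p_0$ is bounded. The sensitivity is the Fisher information of $\tilde p_0$, a positive constant. The influence function is therefore bounded. Finally, $\tilde p_\theta/\tilde p_0$ is at most a constant times $(1+|\theta|)^2$, which gives the bound on the divergence. ∎

### Proof of Theorem 5.2

*(i)* Write a distribution as $R=a\delta_x+(1-a)N$, with $N$ positive on $\mathcal X\setminus\{x\}$. The velocity of a path is $\dot a\,v+w$, where $v=\delta_x-N$ and $w=(1-a)\dot N$. These two directions are orthogonal for $I_R$, and
$$I_R(v)=\frac1{a(1-a)},\qquad I_R(w)=(1-a)I_N(\dot N).$$

Put $\sigma=\sqrt{(1-e)/e}$. Bessel's inequality and $\mathrm{eff}(R,v)\ge e$ give
$$|K_R(v,w)|\le\sigma K_R(v)\sqrt{I_R(w)/I_R(v)}.$$
Since $\delta_x-R=(1-a)v$, (1) shows that the derivative of $S(x;R)$ along the path is $-(1-a)\{\dot aK_R(v)+K_R(v,w)\}$. It is negative whenever
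$$\frac{\dot a}{\sqrt a\,(1-a)}>\sigma\sqrt{I_N(\dot N)}.\tag{19}$$

The left-hand side of (19) is the derivative of $2\operatorname{artanh}\sqrt a$. Join $Q'$ to $Q$ in unit time by increasing this quantity linearly, while $N$ follows a Fisher geodesic at constant speed. The geodesic is a great-circle arc in the positive orthant of a sphere of radius 2, so its length is less than $\pi$. The hypothesis then gives (19) along the whole path.

*(ii)* Choose distinct distributions $P_0,P_1$ that vanish at $x$ and are positive elsewhere. Put $v=P_1-P_0$ and
$$R(y,t)=(1-t)(P_0+yv)+t\delta_x,\qquad g(y,t)=d\Phi_{R(y,t)}(v),$$
for $0\le y\le1$ and $0<t\le1/2$. These distributions belong to $\mathcal P$, and the derivation of (10) and (11) applies with $e'=e$.

Fix $t_1\le 1/2$ with $2A\sqrt{t_1}\le1/4$. For all $t\le t_1$,
$$(1-t)\int_0^1K_{R(y,t)}(v)\,dy=g(1,t)-g(0,t)\ge g(\tfrac34,t_1)-g(\tfrac14,t_1)>0.$$
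The information $I_R(v)$ is bounded, whereas $I_R(w)=1/\{t(1-t)\}$ for $w=\delta_x-P_0-yv$. Since $\partial_tS(x;R)=-(1-t)K_R(w)$, Lemma A.1 gives
$$\frac{d}{dt}\int_0^1S(x;R(y,t))\,dy\le-\frac kt$$
for some $k>0$. Integration from $t$ to $t_1$ proves the claim. ∎

### Proof of Corollary 5.3

We reduce from the NP-complete problem of deciding whether a graph has an independent set of size $d\geq1$ (Karp, 1972). For a graph with vertices $1,\dots,m-1$, edge set $E$ and $d<m$, put
$$H(x)=2\sum_{i<m}x_i+(2d-1)x_m-4m\sum_{\{i,j\}\in E}x_ix_j-4m\,x_m\sum_{i<m}x_i ,$$
and let $x^0=(0,\dots,0,1)$. If there is an independent set of size $d$, some $x$ has $H(x)>H(x^0)$. Otherwise $H(x)\le H(x^0)-1$ for all $x\ne x^0$.

Let $L=2m^k$, which exceeds the margin in Theorem 5.2(i). Define the Ising models
$$q(x)\propto\exp\{(4L+2m+8)H(x)\},\qquad q'(x)\propto\exp\Big\{-b\sum_i|x_i-x_i^0|\Big\},$$
where $b=2L+m+2$. The function $\ell(a)=\operatorname{artanh}\sqrt a$ satisfies
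$$0\le\ell(a)+\tfrac12\log(1-a)\le\log2.$$
Since $\tfrac12\exp(-b)\le1-q'(x^0)\le m\exp(-b)$, we have
$$L+1\le\ell(q'(x^0))\le L+m/2+3.$$

If the independent set exists, then $q(x^0)\le1/2$ and $\ell(q(x^0))<1$. Theorem 5.2(i) gives $S_m(x^0;Q')<S_m(x^0;Q)$.

If it does not exist, then $1-q(x^0)\le2^m\exp\{-(4L+2m+8)\}$, so $\ell(q(x^0))\ge2L+m/2+4$. Theorem 5.2(i) now gives the opposite strict inequality. ∎

## References

Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**, 549–559.

Bernardo, J.M. (1979a). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc.* B, **41**, 113–147.

Bernardo, J.M. (1979b). Expected information as expected utility. *Ann. Statist.*, **7**, 686–690.

Bhattacharya, A., Pati, D., Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.*, **47**, 39–66.

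Bissiri, P.G., Holmes, C.C., Walker, S.G. (2016). A general framework for updating belief distributions. *J. Roy. Statist. Soc.* B, **78**, 1103–1130.

Bloomfield, P., Watson, G.S. (1975). The inefficiency of least squares. *Biometrika*, **62**, 121–128.

Bresler, G., Gamarnik, D., Shah, D. (2014). Hardness of parameter estimation in graphical models. *Advances in Neural Information Processing Systems*, **27**.

Dawid, A.P., Musio, M., Ventura, L. (2016). Minimum scoring rule inference. *Scand. J. Statist.*, **43**, 123–138.

Giummolè, F., Mameli, V., Ruli, E., Ventura, L. (2019). Objective Bayesian inference with proper scoring rules. *TEST*, **28**, 728–755. arXiv:1711.10819.

Godambe, V.P. (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*, **31**, 1208–1211.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, **6**, 695–709.

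Jiao, J., Courtade, T.A., No, A., Venkat, K., Weissman, T. (2014). Information measures: the curious case of the binary alphabet. *IEEE Trans. Inform. Theory*, **60**, 7616–7626.

Karp, R.M. (1972). Reducibility among combinatorial problems. In: *Complexity of Computer Computations*, 85–103. Plenum.

Koehler, F., Heckett, A., Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *International Conference on Learning Representations*.

Kovalev, L.V. (2007). Quasiconformal geometry of monotone mappings. *J. London Math. Soc.*, **75**, 391–408.

Kovalev, L.V., Maldonado, D. (2005). Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.*, **49**, 1039–1060.

Labouriau, R. (2026). Weak information geometry: Riemannian structures from distributional inference functions and Stein discrepancies. arXiv:2607.11246.

McAlinn, K., Takanashi, K. (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.

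Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.*, **9**, 2370–2390.

Nakagawa, T., Hashimoto, S. (2021). On default priors for robust Bayesian estimation with divergences. arXiv:2004.13991.

Painsky, A., Wornell, G.W. (2020). Bregman divergence bounds and universality properties of the logarithmic loss. *IEEE Trans. Inform. Theory*, **66**, 1658–1673.

van Erven, T., Grünwald, P.D., Mehta, N.A., Reid, M.D., Williamson, R.C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.*, **16**, 1793–1861.

van Erven, T., Reid, M.D., Williamson, R.C. (2012). Mixability is Bayes risk curvature relative to log loss. *J. Mach. Learn. Res.*, **13**, 1639–1663.

Varin, C., Reid, N., Firth, D. (2011). An overview of composite likelihood methods. *Statist. Sin.*, **21**, 5–42.

Vovk, V. (2015). The fundamental nature of the log loss function. In: *Fields of Logic and Computation II*, 307–318. Springer.

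Zhang, M., Hayes, P., Bird, T., Habib, R., Barber, D. (2020). Spread divergence. *International Conference on Machine Learning*.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, **34**, 2180–2210.
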